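# Causal Networks: How Many DAGs Make a Perfect Map?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Verma and Pearl showed that every semi-graphoid is represented exactly by a collection of directed acyclic graphs (DAGs), an independence being asserted whenever it is a d-separation in one of them. This paper determines how large the collection must be. For semi-graphoids, probability distributions and database relations on $n$ variables, the worst case is $\Theta(3^n/n)$. The number is found exactly when the size of the conditioning set, or the number of variables involved, is prescribed. No representation of polynomial size can lower the base 3 by taking the place of the DAG, even if it admits hidden variables and functional dependencies. For strictly positive distributions the base falls to between 2.40 and 2.62, but there DAGs are exponentially less economical than undirected graphs.

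## INTRODUCTION

Let $V$ be a set of $n$ variables. A *triplet* $(X,Z,Y)$ consists of disjoint subsets of $V$, with $X$ and $Y$ nonempty. Its *conditioning set* is $Z$ and its *span* is the union $XZY$. A *dependency model* $M$ is a set of triplets. We write $I(X,Z,Y)$ for membership, and take it to be true when $X$ or $Y$ is empty. The model is a *semi-graphoid* if it satisfies:

| | | |
|---|---|---|
| symmetry | $I(X,Z,Y)\Leftrightarrow I(Y,Z,X)$ | (1.a) |
| decomposition | $I(X,Z,YW)\Rightarrow I(X,Z,Y)$ | (1.b) |
| weak union | $I(X,Z,YW)\Rightarrow I(X,ZY,W)$ | (1.c) |
| contraction | $I(X,ZY,W)\ \&\ I(X,Z,Y)\Rightarrow I(X,Z,YW)$ | (1.d) |

It is a *graphoid* if it also satisfies

$$\text{intersection}\qquad I(X,ZY,W)\ \&\ I(X,ZW,Y)\Rightarrow I(X,Z,YW).\qquad(2)$$

Probability distributions give semi-graphoids, as do the embedded multivalued dependencies (EMVDs) of database relations. Strictly positive distributions give graphoids. We use symmetry without comment and do not distinguish $(X,Z,Y)$ from $(Y,Z,X)$.

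A DAG *displays* a triplet if $Z$ d-separates $X$ from $Y$ in it. It is an *I-map* of $M$ if everything it displays belongs to $M$. Call a set of DAG I-maps an *atlas* of $M$ if each triplet of $M$ is displayed by one of them, and let $c(M)$ be the least size of an atlas. For example, two fair bits and their sum modulo 2 have $c(M)=3$, since each of the three pairwise independencies needs its own collider.

Theorem 3 of [Verma and Pearl, 1988] says that every semi-graphoid has an atlas. Its proof spends one DAG on each triplet, and so gives $c(M)\le 4^n$. We ask how many DAGs are really needed, and whether another kind of map would do better. The worst cases are as follows.

| models | number of DAGs | least base for maps of polynomial size |
|---|---|---|
| semi-graphoids, distributions, relations | $\Theta(3^n/n)$ | 3, attained by DAGs |
| graphoids, positive distributions | $\Omega(2.40^n)$ and $O(2.62^n)$ | 2, attained by undirected graphs |

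The first row, proved in Theorems 4 to 7, is the main result.

Representation by collections of graphs is an old idea, and so is the recognition that general models require exponential space; see [Pearl, 1988] and [Pearl, Geiger and Verma, 1989]. Later work measured models by lists of triplets instead [Studený, 1998], [Peña, 2016]. We know of no earlier determination of the growth of $c(M)$. Counting models cannot supply it. A semi-graphoid is determined by its fewer than $n^22^n$ triplets with $|X|=|Y|=1$ [Matúš, 1992], so no lower bound obtained in that way has a base above 2.

Three known facts will be used. A *stratified protocol* of $M$ orders the variables and chooses, for each $v$ with set of predecessors $P$, a *boundary* $B\subseteq P$ such that $I(v,B,P\setminus B)$. It generates the DAG in which $B$ is the set of parents of $v$. The *family* of a node consists of the node and its parents. A set is *ancestral* if it contains the parents of its members.

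**(A)** A DAG displays the triplets of a protocol that generates it. A protocol of a semi-graphoid generates an I-map [Verma and Pearl, 1988, Theorem 2 and Corollary 1].

**(B)** If the span $A$ of $(X,Z,Y)$ is ancestral, the triplet is displayed exactly when no node of $A$ has a family meeting both $X$ and $Y$. In general, a triplet is displayed exactly when $X$ and $Y$ can be enlarged to give a displayed triplet spanning the least ancestral set that contains $XZY$. This is the moralization criterion of [Lauritzen et al., 1990].

**(C)** Take several independent distributions, called *factors*, each on a subset of $V$. Let each variable be the tuple of its values in the factors. A triplet holds in this product exactly when it holds in every factor, because conditional mutual information adds. Products of positive factors are positive. See also [Geiger and Pearl, 1993].

## UNDIRECTED GRAPHS AND GRAPHOIDS

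We identify an undirected graph with the graphoid of its separations. Let $\varphi=(1+\sqrt5)/2$. The first theorem uses the elimination graph of [Rose, Tarjan and Lueker, 1976]. Its binomial estimate is the one by which [Fomin and Villanger, 2012] bound the number of minimal separators.

**Theorem 1:** Let $G$ be an undirected graph on $m$ nodes.

(a) $c(G)\le 2m\varphi^m$.

(b) Consider separations $(X,Z,Y)$ that span all the nodes and have distinct conditioning sets. Suppose each $Z$ is a minimal set separating some node of $X$ from some node of $Y$. Then a DAG I-map of $G$ displays fewer than $m$ of them.

**Proof:** Given an ordering $\theta$, let $C_v$ be the component containing $v$ in the subgraph induced on $v$ and the later nodes. Define $D_\theta$ by taking as parents of $v$ the earlier nodes adjacent to $C_v$. These separate $v$ from its other predecessors, so $D_\theta$ is an I-map by (A).

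(a) Every separation extends to one that spans all the nodes, so it suffices to display those. There are at most $3^m$ of them. Let $(X,Z,Y)$ be one, with $|X|\le|Y|$, and suppose that $\theta$ puts all of $Z$ before all of $X$.

If the family of some $v$ contained $x\in X$ and $y\in Y$, there would be a path from $x$ to $y$ with its interior in $C_v$. That interior would contain some $z\in Z$, and $z$ would come after $x$, a contradiction. So $D_\theta$ displays the triplet by (B).

Since $\varphi^{-2}+\varphi^{-1}=1$, the binomial theorem gives
$$\binom{|X|+|Z|}{|X|}\le\varphi^{2|X|+|Z|}\le\varphi^m .$$
A random ordering therefore displays the triplet with probability at least $\varphi^{-m}$. With $k=\lfloor2m\varphi^m\rfloor$ independent orderings, the expected number of triplets missed is at most $3^m\exp(-k\varphi^{-m})<1$.

(b) Let $D$ be an I-map, with topological ordering $\theta$. A parent of $v$ in $D_\theta$ cannot be separated from $v$ by other predecessors of $v$. Hence, by (A), $D$ contains $D_\theta$.

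The skeleton $G'$ of $D_\theta$ contains $G$. Any two parents of a node $v$ are joined by a path through $C_v$, so they are adjacent in $G'$. Thus $G'$ is chordal.

If $D$ displays one of the given triplets, then $G'$ has no edge between $X$ and $Y$. Since $G'$ contains $G$, the set $Z$ is then a minimal separator of $G'$. A chordal graph on $m$ nodes has fewer than $m$ minimal separators [Rose, 1970]. QED.

**Theorem 2:** Every graphoid $M$ is the union of the models of at most $2^n$ undirected graphs on subsets of $V$. Moreover, $c(M)\le 2n\varphi^{2n}$.

**Proof:** The first assertion is essentially that of [Pearl and Paz, 1985]. For $A\subseteq V$, let $G_A$ join $u,v\in A$ unless $I(u,A\setminus\{u,v\},v)$. By their theorem, every separation of $G_A$ belongs to $M$. By (1.c), every triplet of $M$ with span $A$ is a separation of $G_A$.

Take an atlas of $G_A$ from Theorem 1. Extend each of its DAGs by appending the variables outside $A$, each with all its predecessors as parents. The extensions are I-maps of $M$ by (A), and they display all its triplets with span $A$. Their total number is at most
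$$\sum_A2|A|\varphi^{|A|}\le2n(1+\varphi)^n=2n\varphi^{2n}.$$
QED.

The lower bounds for DAGs rest on a lemma. Say that a triplet *straddles* the integer $b$ if $|Z|<b<|XZY|$.

**Lemma 1:** Suppose no triplet of $M$ straddles $b$, and let $D$ be a DAG I-map of $M$. Then all triplets displayed by $D$ with a span of size $b$ have the same span, and that span is ancestral.

**Proof:** If such a span were not ancestral, (B) would give a displayed triplet straddling $b$.

Suppose $A$ and $A'$ are distinct ancestral sets of size $b$. Choose $u\in A\setminus A'$, and let $u'$ be the first node of $A'\setminus A$ in a topological ordering. The parents of $u'$ lie in $A\cap A'$, so $A\cup\{u'\}$ is ancestral. Among the families of its nodes, only that of $u'$ contains $u'$, and it does not contain $u$. Hence $D$ displays $(u,A\setminus\{u\},u')$, which straddles $b$. QED.

For a set $S$ of at least two variables, the *parity factor* on $S$ assigns bits to its members with probability proportional to 2 when their sum is even and to 1 when it is odd. The bits of any proper subset are independent and fair. This positive factor violates $(X,Z,Y)$ exactly when $S\subseteq XZY$ and $S$ meets both $X$ and $Y$. Indeed, in that case the parities of $S\cap X$ and $S\cap Y$ are correlated given $S\cap Z$.

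**Theorem 3:** If $k\ge1$ and $n\ge5k+2$, some strictly positive distribution on $n$ variables has $c(M)\ge80^k/n^2$.

**Proof:** Let $G$ consist of two nodes $s,t$ joined by $k$ internally disjoint branches, each with five interior nodes. Any remaining nodes are isolated.

On each branch choose one interior node for $Z$, together with any subset of the other four. Put the chosen nodes on the $s$ side of $Z$ into $X$, along with $s$. Put those on the other side into $Y$, along with $t$. This gives $(5\cdot2^4)^k=80^k$ separations, which we call *special*. Choose $m$ so that at least $80^k/n$ of them have a span of size $m$.

Let $M$ consist of the separations of $G$ whose span has size at most $m$. To realize $M$, use (C) with two kinds of factor:

- For every path of $G$, take a Markov chain of fair bits along the path, with flip probability $1/3$. All these factors satisfy every separation of $G$. Any other triplet is violated by a path from $X$ to $Y$ that avoids $Z$.
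- For every set of size $m+1$, take its parity factor. Together these violate exactly the triplets whose span has size greater than $m$.

Let $D$ be an I-map of $M$. By Lemma 1, the special triplets of size $m$ that it displays share one ancestral span $A$. Form the graph $G^A$ on $A$ by joining consecutive members of $A$ along each branch. Separation among members of $A$ is the same in $G^A$ as in $G$, so $D$ restricted to $A$ is an I-map of $G^A$.

The special triplets with span $A$ have distinct conditioning sets, each a minimal separator of $s$ from $t$ in $G^A$. By Theorem 1(b), $D$ displays fewer than $n$ of them. QED.

Since $80^{1/5}>2.40$ and $\varphi^2<2.62$, Theorems 2 and 3 give the bounds on DAGs in the second row of the table.

## DIRECTED ACYCLIC GRAPHS AND SEMI-GRAPHOIDS

In a graphoid the intersection of two boundaries is a boundary, so each ordering has one best DAG. A semi-graphoid may offer many incomparable boundaries. The next theorem shows that the boundaries arising from *nested* conditioning sets can nevertheless be intersected, without axiom (2).

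Say that an ordering *covers* a pair $Z\subseteq A$ if both sets are initial segments of it.

**Theorem 4:** Let $M$ be a semi-graphoid and $\theta$ an ordering. Some stratified protocol of $M$ with ordering $\theta$ generates a DAG that displays every $(X,Z,Y)\in M$ for which $\theta$ covers $Z\subseteq XZY$.

**Proof:** Fix a variable $v$, with set of predecessors $P$. List all triplets $(X_i,Z_i,Y_i)$ of $M$, for $1\le i\le r$, such that $v\in X_i$, the span is $P\cup\{v\}$, and $Z_i$ is an initial segment. Arrange the list so that $Z_1\subseteq\dots\subseteq Z_r$. Put $U_i=Y_i\cup\dots\cup Y_r$ and $U_{r+1}=\emptyset$. We show by downward induction that
$$I(v,\,P\setminus U_i,\,U_i).\qquad(3)$$

This is trivial for $i=r+1$. For the inductive step write $(X,Z,Y)=(X_i,Z_i,Y_i)$ and $U=U_{i+1}$. The nesting makes $U$ disjoint from $Z$. Define
$$X_0=X\setminus(U\cup\{v\}),\qquad W=X\cap U,\qquad Y_0=Y\setminus U,$$
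so that $P\setminus U=ZX_0Y_0$.

The induction hypothesis and (1.b) give $I(v,ZX_0Y_0,W)$. From $I(X,Z,Y)$, by (1.b) and (1.c), we have $I(v,ZX_0,Y_0)$. Contracting these two statements and then dropping $Y_0$ gives
$$I(v,ZX_0,W).$$
Weak union applied to $I(X,Z,Y)$ also gives $I(v,ZX_0W,Y)$. A second contraction yields $I(v,ZX_0,WY)$. This is (3), because $WY=U_i$ and $ZX_0=P\setminus U_i$.

Take $P\setminus U_1$ as the boundary of $v$, and do the same for every variable. Now let $(X,Z,Y)\in M$, with both $Z$ and the span initial segments. The span is ancestral, so we may apply (B).

The family of a node of $Z$ lies within $Z$. If $v\in X$ and $Y\cap P$ is nonempty, then decomposition puts
$$(X\cap(P\cup\{v\}),\ Z,\ Y\cap P)$$
on the list for $v$. Thus no node of $X$ has a parent in $Y$. Likewise no node of $Y$ has a parent in $X$. Hence the triplet is displayed. QED.

Consequently, $c(M)$ is at most the number of orderings needed to cover all nested pairs. An ordering covers just one pair with given sizes, and the next theorem shows that DAGs can suffer the same limitation. The distribution used is built by polynomial secret sharing [Shamir, 1979].

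**Theorem 5:** Let $0\le a$ and $a+2\le b\le n$. There is a model $M_{a,b}$, realized both by a probability distribution and by the EMVDs of a relation, for which at least
$$\frac{n!}{a!\,(b-a)!\,(n-b)!}\qquad(4)$$
DAG I-maps are needed to display the triplets with $|Z|=a$ and $|XZY|=b$.

**Proof:** Assign distinct elements $t_v$ of a finite field $F$ to the variables. Choose independent uniform polynomials $f$ and $g$ of degrees less than $a$ and $b$, with $f=0$ if $a=0$. Give $v$ the value $(f(t_v),g(t_v))$.

In units of $\log|F|$, the values of $f$ on a set $S$ have entropy $\min(|S|,a)$. Their conditional mutual information is therefore zero on a triplet that does not straddle $a$. On one that does, it equals
$$\min(|X|,d)+\min(|Y|,d)-d>0,\qquad d=a-|Z|.$$
The same applies to $g$ and $b$. By (C), the model $M_{a,b}$ consists of the triplets that straddle neither $a$ nor $b$. The distribution is uniform on a linear space, so its independencies are also the EMVDs of its support.

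Every triplet with $|Z|=a$ and $|XZY|=b$ belongs to this model. Their number is (4) multiplied by $2^{b-a-1}-1$. It remains to show that an I-map $D$ displays at most $2^{b-a-1}-1$ of them.

By Lemma 1, those it displays share one ancestral span $A$. Order $A$ topologically, and let $A_j$ consist of its first $j$ nodes. Each $A_j$ is ancestral. Let $s_j$ count the displayed triplets with span $A_j$ and $|Z|=a$, so that $s_{a+1}=0$.

For $a+1\le j<b$, let $v$ be the node following $A_j$. It has at least $a$ parents, since otherwise its protocol triplet would straddle $a$. A triplet counted by $s_{j+1}$ falls, up to symmetry, into one of three cases.

**case-1:** $v\in Z$. By (B), the triplet $(X,Z\setminus\{v\},Y)$ is displayed. It straddles $a$, so this case does not occur.

**case-2:** $X=\{v\}$. Then $Z$ contains all the parents of $v$, and so equals the set of parents. There is at most one such triplet.

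**case-3:** $v\in X$ and $|X|>1$. Deleting $v$ leaves a triplet counted by $s_j$. Each of those arises at most twice.

Thus $s_{j+1}\le2s_j+1$, which gives $s_b\le2^{b-a-1}-1$. QED.

The subsets of an $m$-set can be covered by $w(m)=\binom m{\lfloor m/2\rfloor}$ maximal chains [de Bruijn, Tengbergen and Kruyswijk, 1951]. In other words, $w(m)$ orderings suffice to make every subset an initial segment. With this, Theorems 4 and 5 meet exactly.

**Corollary 1:** Over semi-graphoids, distributions or relations on $n$ variables, the worst-case number of DAG I-maps needed to display

(a) all independencies with $|Z|=k$, where $0\le k\le n-3$, is exactly $\binom nk w(n-k)$;

(b) all independencies with $|XZY|=m$, where $3\le m\le n$, is exactly $\binom nm w(m)$.

**Proof:** For (a), follow each $k$-set by each of the $w(n-k)$ orderings of its complement. For (b), begin with each of the $w(m)$ orderings of each $m$-set. Theorem 4 gives the upper bounds. Theorem 5 gives the lower bounds, with $(a,b)=(k,\,k+\lceil(n-k)/2\rceil)$ and $(a,b)=(\lfloor m/2\rfloor,\,m)$ respectively. QED.

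In particular, the full multivalued dependencies of a relation, which are the case $m=n$, require exactly $\binom n{\lfloor n/2\rfloor}$ DAGs in the worst case.

For the whole model, put
$$T(n)=\frac{n!}{\lfloor n/3\rfloor!\,\lfloor(n+1)/3\rfloor!\,\lfloor(n+2)/3\rfloor!}\sim\frac{3\sqrt3}{2\pi}\cdot\frac{3^n}{n}.$$
Covering nested pairs by orderings is a case of the chain covering problem studied by [Nagy and Patkós, 2026]. We need only an elementary product construction, for which no priority is claimed.

**Theorem 6:** For $n\ge4$, the largest value of $c(M)$ over semi-graphoids on $n$ variables satisfies
$$T(n)\ \le\ \max_M c(M)\ \le\ \Big(\frac4{\sqrt3}+o(1)\Big)\,T(n).$$
The same bounds hold over probability distributions and over relations.

**Proof:** For the lower bound, use Theorem 5 with three nearly equal parts and $b-a=\lceil n/3\rceil$.

For the upper bound, split $V$ into $V_1$ and $V_2$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. For each $A_1\subseteq V_1$ and $Z_2\subseteq V_2$, form all orderings made of these four blocks:

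1. $Z_2$, in a fixed order;
2. $A_1$, in one of its $w(|A_1|)$ orderings;
3. $V_2\setminus Z_2$, in one of its $w(|V_2\setminus Z_2|)$ orderings;
4. $V_1\setminus A_1$, in a fixed order.

Given $Z\subseteq A$, take $A_1=A\cap V_1$ and $Z_2=Z\cap V_2$. Choose the second block to begin with $Z\cap V_1$, and the third to begin with $(A\setminus Z)\cap V_2$. The resulting ordering covers $Z\subseteq A$.

The number of orderings is at most $q(|V_1|)\,q(|V_2|)$, where
$$q(k)=\sum_j\binom kj w(j)=3^k\,\mathbb E\big[2^{-J}w(J)\big]\sim3^k\sqrt{\frac3{\pi k}}.$$
Here $J$ is binomial with parameters $k$ and $2/3$, and we have used its concentration together with $2^{-j}w(j)\sim\sqrt{2/(\pi j)}$. The product is asymptotic to $(6/\pi)3^n/n$, and hence to $(4/\sqrt3)T(n)$. Theorem 4 supplies one DAG for each ordering. QED.

## FUNCTIONAL DEPENDENCIES AND HIDDEN VARIABLES

One might hope to shorten an atlas by using richer maps, such as the DAGs with deterministic nodes considered by Verma and Pearl. To treat all such proposals at once, define a *language of size $s$*, for an integer $s\ge0$, to be any collection of at most $2^s$ dependency models on $V$. Its members are the models of maps that can be written in $s$ bits, read by any fixed criterion.

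The following proof uses the additive secret sharing of [Ito, Saito and Nishizeki, 1987]. It makes the validity of a triplet depend on two independent random choices. A short description can be right about only a few of these choices, while the number of pairs of choices that matter is about $3^n/n$.

**Theorem 7:** Let $n\ge4$, and fix a language of size $s$.

(a) Some model, realized both by a distribution and by a relation, is not a union of fewer than $T(n-1)\big/\big(2(s+2)^2\big)$ members of the language.

(b) The model of some strictly positive distribution is not a union of fewer than $w(n)\big/\big(8(s+2)\big)$ members.

**Proof:** (a) Fix $x\in V$ and let $U=V\setminus\{x\}$. Choose $1\le a<b$ so that $U$ has $N=T(n-1)$ pairs $Z\subset A$ with $|Z|=a$ and $|A|=b$. Call the corresponding triplets $(x,Z,A\setminus Z)$ *tests*. Select every $a$-subset and every $b$-subset of $U$ independently, with probability $1/2$.

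Let $x=(\sigma,\tau)$ be a pair of independent fair bits. To *share* a bit over a set means to give its members fresh bits, uniform subject to their sum modulo 2 being that bit. Share $\sigma$ over every selected $a$-set and over every $(a+1)$-subset of $U$. Share $\tau$ over every unselected $b$-set.

A subset of $U$ determines a bit if it contains a set over which that bit was shared. Otherwise it is independent of the bit. The constructions for $\sigma$ and $\tau$ are independent, so the conditional mutual information of a test, in bits, is
$$H(x\mid Z)-H(x\mid A)=\mathbf 1[Z\text{ unselected}]+\mathbf 1[A\text{ unselected}].$$
Thus a test belongs to the resulting model $M$ exactly when both of its sets are selected. The distribution is uniform on a linear space, so $M$ is also the model of a relation.

Call a member of the language *wide* if the tests it contains involve at least $s+3$ distinct sets, counting the $a$-sets and $b$-sets together. A wide member is contained in $M$ with probability at most $2^{-s-3}$. With probability at least $7/8$, therefore, no wide member is contained in $M$. A member that is not wide contains at most $(s+2)^2/4$ tests.

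The number of tests in $M$ is at most $N$ and has mean $N/4$. It is therefore at least $N/8$ with probability at least $1/7$. Since $7/8+1/7>1$, some selection has both properties. Its model requires at least $N/(2(s+2)^2)$ members.

(b) For each set $A$ of size $\lfloor n/2\rfloor$, fix one test $(X,\emptyset,Y)$ with span $A$. Select these sets independently with probability $1/2$, and take the product of the parity factors on the unselected ones. A test holds exactly when its span is selected.

As before, with probability at least $7/8$ every member contained in $M$ has at most $s+2$ tests. The number of valid tests is at most $w(n)$ and has mean $w(n)/2$, so it is at least $w(n)/8$ with probability at least $3/7$. Both events occur for some selection. QED.

DAGs with deterministic nodes form a language of size $O(n^2)$, and so do chain graphs. The same holds for DAGs with arbitrarily many hidden and selection variables, since their models on $V$ are those of ancestral graphs on $V$ [Richardson and Spirtes, 2002]. Each of these languages requires $\Omega(3^n/n^5)$ maps in the worst case. Even Boolean circuits of polynomial size, each accepting only valid triplets, are needed in numbers $3^n/n^{O(1)}$. Together with Theorems 2 and 6, this establishes the last column of the table.

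## CONCLUSIONS

The collection of DAGs in Verma and Pearl's representation theorem can always be reduced to $O(3^n/n)$ members, and in general no further. The orderings can be chosen in advance, independently of the model, with one DAG for each. Up to a polynomial factor, ordinary DAGs are optimal among all maps of polynomial size for general distributions and relations. For positive distributions that optimality passes to undirected graphs, and DAGs miss it by an exponential factor.

Two gaps remain. The bounds in Theorem 6 differ by a factor of about 2.31; by Theorem 4, any better cover of nested pairs narrows this gap. For graphoids we have shown that the base lies strictly between 2 and 3, but have not determined it. The lower bounds also allow the number of states of a variable to grow with $n$, and we have not settled the case of a fixed alphabet.
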